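\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{construction}{System}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\cone}{\mathscr C_G}

\begin{document}

\title{The Minimal Set of Shannon-Type Inequalities for $(n,k,d)$ Regenerating Codes under Node Symmetry}
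\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programs for exact-repair regenerating codes combine Shannon's inequalities with repair, reconstruction, and symmetry constraints. Jing, Guo, Xie, and Yuan gave an irredundant system for the $(n,n-1,n-1)$ model without symmetry. Under symmetry, their system can be redundant even after duplicates are deleted. We determine the minimal system for all $1\le k\le d\le n-1$ and every group of node permutations, with all three kinds of constraints imposed. Two local patterns, domination and averaging, account for all the additional redundancy. The same criterion holds for arbitrary functional dependencies and symmetry groups that satisfy an antichain condition. Without symmetry, we show further that each facet is spanned by binary linear codes with files of at most two bits, so non-Shannon inequalities cannot make it redundant. We find the number of facets asymptotically for $d\ge2$ and every group of node permutations, and exactly for $d=n-1$ without symmetry.
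\end{abstract}

\section{Introduction}
\label{sec:intro}
Many converse theorems in information theory are linear consequences of Shannon's inequalities and of the equalities that describe a system. Yeung~\cite{Yeung1997} showed that such consequences can be found by linear programming (LP). The program grows exponentially with the number of random variables, so it matters which of its inequalities are needed.

In an $(n,k,d)$ regenerating code~\cite{DGWWR2010}, any $k$ of the $n$ nodes suffice to decode the file, and any $d$ helpers suffice to restore a lost node. The repair is exact if the restored content equals the lost content. Tian's computer-aided converse for the $(4,3,3)$ problem~\cite{Tian2014} relied on two reductions. Joint entropies are identified when functional dependence forces them to agree, and also when they differ by a permutation of the nodes. The same reductions are used in his recent treatment of the $(6,5,5)$ and $(7,6,6)$ problems~\cite{Tian2026}. Thakor, Chan, and Shum~\cite{TCS2013} studied the symmetry of the general $(n,k,d)$ program, and Zhang and Tian~\cite{ZT2018} counted orbits of LP variables and constraints.

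Minimal systems are known for each reduction separately. Jing, Guo, Xie, and Yuan~\cite{JGXY2026} described the repair-constrained $(n,n-1,n-1)$ cone through closed sets and inseparable edges, and proved that each of their inequalities defines a facet. An irredundant system of the same form was obtained for arbitrary functional dependencies by Thakor, Chan, and Grant~\cite[Theorem~1]{TCG2017}; see also~\cite{CTG2019}. Their theorem already covers general $(n,k,d)$ when no symmetry is imposed. For symmetry without dependencies, Chen and Yeung~\cite[Theorem~2]{CY2016} treated the group preserving each block of a partition, for which the facets correspond to the orbits of elemental inequalities. Other groups, mainly of small degree, were studied in~\cite{ACW2016,LLC2024}.

These results do not give the minimal system when the two reductions are combined. The authors of~\cite{JGXY2026} point out that reconstruction and symmetry may cause new redundancies, and leave the effect of additional constraints open. New redundancies already occur for $(3,2,2)$: the $89$ inequalities of~\cite{JGXY2026} give $19$ distinct symmetric inequalities, of which only $14$ are needed. This paper settles the question for all parameters. Its contributions are the following.
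\begin{enumerate}
\item For all $1\le k\le d\le n-1$ and every group $G$ of node permutations, we list the facets of the Shannon-type cone under repair, reconstruction, and $G$-symmetry (Theorem~\ref{thm:main}). The list is obtained by comparing closed sets, without solving an LP. The facet theorem of~\cite{JGXY2026} is the case $k=d=n-1$ with $G$ trivial.
\item The underlying facet criterion applies to any dependencies and any symmetry group satisfying an antichain condition (Theorem~\ref{thm:criterion}). The condition holds in the settings of~\cite{TCG2017} and~\cite{CY2016}, and for every permutation group when there are no dependencies. An example shows that it cannot be omitted.
\item For trivial $G$, we strengthen irredundancy: no inequality of the system follows from other linear inequalities valid for codes, whether Shannon-type or not (Theorem~\ref{thm:twobits}).
\item For $d\ge2$, we determine the dimension and the number of facets up to an exponentially small relative error, uniformly in $k$, $d$, and $G$ (Theorem~\ref{thm:asymptotic}). For $d=n-1$ and trivial $G$, we give an exact formula that can be evaluated in time polynomial in $n$ (Theorem~\ref{thm:exact}). The count in~\cite{JGXY2026} is a sum over all closed sets.
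\end{enumerate}

Section~\ref{sec:model} sets up the constraints. Section~\ref{sec:system} introduces the reduced system and proves the facet criterion. Section~\ref{sec:edges} verifies its hypothesis for regenerating codes, and Section~\ref{sec:count} counts the facets. We end this section with notation and two standard results.

We write $[n]=\{1,\ldots,n\}$ and $\Sym_n$ for the symmetric group on $[n]$. For a finite set $\cN$ of random variables and $\cA\subseteq\cN$, the coordinate $H_\cA$ represents the joint entropy of $\cA$, with $H_\emptyset=0$.

\begin{theorem}[Elemental inequalities~\cite{Yeung1997}]\label{thm:elemental}
A set function $H$ on $\cN$ is nondecreasing and submodular if and only if
\begin{equation}\label{eq:elemental}
H_\cN\ge H_{\cN\setminus\{x\}},\qquad
H_{\cA\cup\{x\}}+H_{\cA\cup\{y\}}\ge H_{\cA\cup\{x,y\}}+H_\cA
\end{equation}
for all $x\in\cN$, all $y\in\cN\setminus\{x\}$, and all $\cA\subseteq\cN\setminus\{x,y\}$.
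\end{theorem}

\begin{theorem}[Facets of a cone~{\cite[Chapters~7 and~8]{Schrijver1986}}]\label{thm:polyhedral}
Let $r_1,\ldots,r_m$ be pairwise nonproportional linear forms that are all positive at some point, and let $\mathscr C$ be the cone on which they are all nonnegative. Then $r_i$ defines a facet of $\mathscr C$ if and only if it is not a nonnegative combination of the other forms. The facet-defining forms alone define $\mathscr C$. Every finite system of linear inequalities defining $\mathscr C$ contains a positive multiple of each of them.
\end{theorem}

\section{Problem reformulation}
\label{sec:model}
Fix $1\le k\le d\le n-1$. Node $i$ holds the \emph{stored variable} $W_i$. When node $j$ is repaired from a helper set $D\subseteq[n]\setminus\{j\}$ with $|D|=d$, each $i\in D$ transmits a \emph{message} $S_{ij}^D$, whose sender is $i$ and whose recipient is $j$. The $d$ messages with the same $j$ and $D$ form a \emph{repair group}. Let $\cN$ be the set of all stored variables and messages.

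A \emph{dependency} $\cU\to\cV$, with premise $\cU$ and conclusion $\cV$, stands for the equality $H_{\cU\cup\cV}=H_\cU$. An exact-repair code satisfies the following dependencies:
\begin{itemize}
\item[(R)] $W_i\to S_{ij}^D$ for every message;
\item[(C)] $\{S_{ij}^D:i\in D\}\to W_j$ for every repair group;
\item[(K)] $\{W_i:i\in K\}\to\cN$ for every $K\subseteq[n]$ with $|K|=k$.
\end{itemize}
Denote this family by $\Phi$. The file needs no coordinate of its own, because every joint entropy involving it equals $H_\cN$.

A permutation $\sigma\in\Sym_n$ acts on $\cN$ by $W_i\mapsto W_{\sigma(i)}$ and $S_{ij}^D\mapsto S_{\sigma(i)\sigma(j)}^{\sigma(D)}$, and this action preserves $\Phi$. Fix a subgroup $G\le\Sym_n$. Combining independent copies of a code, one relabeled by each element of $G$, gives a code with a $G$-invariant entropy vector. Invariance may therefore be assumed whenever the storage and bandwidth requirements are $G$-invariant~\cite{Tian2014,TCS2013}. The usual choice is $G=\Sym_n$; smaller groups describe nodes of several types.

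\begin{construction}\label{sys:initial}
The variables are $H_\cA$ for $\emptyset\ne\cA\subseteq\cN$. The constraints are~\eqref{eq:elemental} together with
\begin{subequations}
\begin{align}
H_{\cU\cup\cV}&=H_\cU, &&(\cU\to\cV)\in\Phi,\label{eq:dep}\\
H_{\sigma\cA}&=H_\cA, &&\sigma\in G,\quad\cA\subseteq\cN.\label{eq:sym}
\end{align}
\end{subequations}
\end{construction}

If $k=d$, then (K) follows from (R) and (C). For $k=d=n-1$ and trivial $G$, System~\ref{sys:initial} thus defines the cone studied in~\cite{JGXY2026}. We seek the smallest system describing the cone in general, once equal coordinates have been identified.

\section{Orbit-based equivalent system}
\label{sec:system}
This section does not use the particular form of (R), (C), and (K). Here $\cN$ is any nonempty finite set, $\Phi$ is any family of dependencies with nonempty premises, and $G$ is any group of permutations of $\cN$ preserving $\Phi$. We first eliminate the equalities, which gives System~\ref{sys:orbit}. We then define System~\ref{sys:final} by excluding two patterns, and prove that under the antichain condition its inequalities are exactly the facets.

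\subsection{Implicit equalities and orbit coordinates}

\begin{define}[Closed sets and covers]
A set $\cA\subseteq\cN$ is \emph{closed} if it contains the conclusion of every dependency whose premise it contains. Let $\overline\cA$ be the smallest closed superset of $\cA$, and let $\cP\vee\cQ=\overline{\cP\cup\cQ}$ be the \emph{join} of $\cP$ and $\cQ$. A \emph{cover} of a closed set $\cA$ is a minimal closed set properly containing it. The set of covers is denoted by $\cE(\cA)$. A \emph{cover pair} is an unordered pair of distinct covers.
\end{define}

In the language of~\cite{JGXY2026}, the covers are the targets of the inseparable edges leaving $\cA$. The empty set is closed, and $G$ preserves closed sets, covers, and joins.

Let $[\cA]$ denote the orbit of a closed set. Write $\cA\sim\cB$, $\cA\preceq\cB$, or $\cA\prec\cB$ if some $\sigma\in G$ satisfies $\sigma\cA=\cB$, $\sigma\cA\subseteq\cB$, or $\sigma\cA\subsetneq\cB$, respectively. Since $G$ preserves cardinality, $\preceq$ is a partial order on the orbits, with strict part $\prec$.

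We use one coordinate for each orbit of nonempty closed sets. The coordinate of $[\cA]$ is written $h_\cA$, and $h_\emptyset=0$. For closed sets $\cB,\cC\supseteq\cA$, put
\[
\delta(\cA;\cB,\cC)=h_\cB+h_\cC-h_{\cB\vee\cC}-h_\cA .
\]
In particular, $\delta(\cA;\cB,\cB)=h_\cB-h_\cA$.

\begin{construction}\label{sys:orbit}
For one representative $\cA$ of each orbit of closed sets other than $\cN$, impose
\begin{subequations}
\begin{align}
\delta(\cA;\cP,\cQ)&\ge0 &&\text{for every cover pair $\{\cP,\cQ\}$ of $\cA$},\label{eq:four}\\
h_\cP-h_\cA&\ge0 &&\text{if }\cE(\cA)=\{\cP\}.\label{eq:two}
\end{align}
\end{subequations}
Identical linear forms are counted once.
\end{construction}

We call these forms the \emph{rows at $\cA$}: \emph{pair rows} in~\eqref{eq:four} and \emph{single rows} in~\eqref{eq:two}. They do not depend on the representative, and $[\cA]$ is their \emph{initial orbit}. Let $\cone$ be the cone they define. The next lemma is the reduction of~\cite{TCG2017,JGXY2026} restricted to invariant vectors. We include a short proof.

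\begin{lemma}[Orbit coordinates]\label{lem:orbit}
The substitution $H_\cA=h_{\overline\cA}$ is a bijection from $\cone$ onto the feasible set of System~\ref{sys:initial}. Moreover, all rows are positive at a common point, so $\cone$ is full-dimensional.
\end{lemma}
\begin{proof}
Let $H$ satisfy System~\ref{sys:initial}. If $(\cU\to\cV)\in\Phi$ and $\cU\subseteq\cA$, then
\[
0\le H_{\cA\cup\cV}-H_\cA\le H_{\cU\cup\cV}-H_\cU=0.
\]
Iteration gives $H_\cA=H_{\overline\cA}$. By~\eqref{eq:sym}, $H$ comes from a unique $h$, and $h\in\cone$ by Theorem~\ref{thm:elemental}.

Conversely, let $h\in\cone$. We show by downward induction on $\cA$ that $\delta(\cA;\cB,\cC)\ge0$ for all closed $\cB,\cC\supseteq\cA$. The expression vanishes if $\cB$ or $\cC$ equals $\cA$. Otherwise choose covers $\cP\subseteq\cB$ and $\cQ\subseteq\cC$ of $\cA$. Then
\[
\delta(\cA;\cB,\cC)=\delta(\cA;\cP,\cQ)+\delta(\cQ;\cP\vee\cQ,\cC)+\delta(\cP;\cB,\cP\vee\cC).
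\]
The last two terms are nonnegative by induction. The first is a row, unless $\cP=\cQ$ and $\cA$ has another cover $\cQ'$. In that case it equals $\delta(\cA;\cP,\cQ')+\delta(\cQ';\cP\vee\cQ',\cP\vee\cQ')$, which is again nonnegative.

Taking $\cB=\cC$ shows that $H_\cU=h_{\overline\cU}$ is nondecreasing. Taking $(\cA;\cB,\cC)=(\overline{\cU\cap\cV};\overline\cU,\overline\cV)$ shows that it is submodular. Equations~\eqref{eq:dep} and~\eqref{eq:sym} hold by construction.

Finally, as in~\cite{JGXY2026}, let $h_\cC=1-3^{-|\cC|}$. At this point every row at $\cA$ has value at least $3^{-|\cA|}-2\cdot3^{-|\cA|-1}>0$.
\end{proof}

Following~\cite{JGXY2026}, we give each linear form a coefficient at $[\emptyset]$, chosen so that all its coefficients sum to zero. This operation is linear, and it agrees with the expressions in~\eqref{eq:four} and~\eqref{eq:two}. A row then has coefficient $-1$ at its initial orbit, and all its other terms lie at strictly larger orbits. Distinct rows are therefore nonproportional, and Theorem~\ref{thm:polyhedral} applies.

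In a pair row we have $\cA\prec\cP,\cQ\prec\cP\vee\cQ$, so no terms cancel. Hence the row determines, and is determined by, the orbit $[\cA]$, the multiset $\{[\cP],[\cQ]\}$, and the orbit $[\cP\vee\cQ]$.

\subsection{Direct definition of System~\ref{sys:final}}

\begin{define}[Essential rows]\label{def:essential}
A pair row $\delta(\cA;\cP,\cQ)$ is
\begin{enumerate}[(1)]
\item \emph{dominated} if $\cA$ has a cover pair $\{\cP',\cQ'\}$ with
\[
\cP'\sim\cP,\qquad\cQ'\sim\cQ,\qquad\cP\vee\cQ\prec\cP'\vee\cQ';
\]
\item \emph{averaged} if $\cP\not\sim\cQ$ and $\cA$ has cover pairs $\{\cP_1,\cP_2\}$ and $\{\cQ_1,\cQ_2\}$ with
\[
\cP_1\sim\cP_2\sim\cP,\qquad\cQ_1\sim\cQ_2\sim\cQ,\qquad
\cP\vee\cQ\preceq\cP_1\vee\cP_2,\qquad\cP\vee\cQ\preceq\cQ_1\vee\cQ_2.
\]
\end{enumerate}
All other pair rows, and all single rows, are \emph{essential}.
\end{define}

These properties involve only orbits determined by the row, so they do not depend on how the row is written.

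\begin{construction}\label{sys:final}
The variables are those of System~\ref{sys:orbit}, and the constraints are $r(h)\ge0$ for the essential rows $r$.
\end{construction}

\begin{theorem}[Two redundancy patterns]\label{thm:redundant}
A dominated or averaged row does not define a facet of $\cone$. Consequently, Systems~\ref{sys:initial}, \ref{sys:orbit}, and~\ref{sys:final} are equivalent.
\end{theorem}
\begin{proof}
Let $r=\delta(\cA;\cP,\cQ)$ and $\cJ=\cP\vee\cQ$. If $r$ is dominated, then
\[
r=\delta(\cA;\cP',\cQ')+(h_{\cP'\vee\cQ'}-h_\cJ).
\]
If $r$ is averaged, then
\[
2r=\delta(\cA;\cP_1,\cP_2)+\delta(\cA;\cQ_1,\cQ_2)+(h_{\cP_1\vee\cP_2}-h_\cJ)+(h_{\cQ_1\vee\cQ_2}-h_\cJ).
\]
In both identities every summand is nonnegative on $\cone$, and the first summand is a row different from $r$. The face on which $r$ vanishes thus lies in two distinct hyperplanes and is not a facet. System~\ref{sys:final} retains all facet-defining rows, so it defines $\cone$ by Theorem~\ref{thm:polyhedral}.
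\end{proof}

Both patterns occur for regenerating codes. In the next two examples $d=n-1$ and $G=\Sym_n$, and $ij$ abbreviates the message from $i$ to $j$.

\begin{example}[Domination]\label{ex:322}
For $(n,k,d)=(3,2,2)$, the nonempty closed sets form ten orbits, represented by
\begin{gather*}
\cA_1=\{12\},\quad\cA_2=\{12,13\},\quad\cA_3=\{12,21\},\quad\cA_4=\{12,23\},\quad\cA_5=\{12,13,21\},\\
\cA_6=\{12,23,31\},\quad\cA_7=\cA_2\cup\{W_1\},\quad\cA_8=\cA_5\cup\{W_1\},\quad\cA_9=\cA_8\cup\{31\},\quad\cA_{10}=\cN.
\end{gather*}
Table~\ref{tab:322} lists the $19$ rows, with $h_i=h_{\cA_i}$. Two rows at $\cA_1$ are dominated although only the identity fixes $\cA_1$. The reason is that its covers $\{12,23\}$ and $\{31,12\}$ lie in one orbit. Thus it is not enough to examine the stabilizer of the initial set.
\end{example}

\begin{table}[ht]
\centering\small
\caption{The rows for $(n,k,d)=(3,2,2)$ and $G=\Sym_3$}
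\label{tab:322}
\begin{tabular}{lll}
\toprule
Initial set & Essential rows & Dominated rows\\
\midrule
$\emptyset$ & $2h_1-h_9$ & $2h_1-h_2,\ \ 2h_1-h_3,\ \ 2h_1-h_4$\\
$\cA_1$ & $h_2+h_4-h_{10}-h_1,\ \ h_2+h_3-h_5-h_1$ & $h_2+h_4-h_5-h_1$\\
 & $h_3+h_4-h_9-h_1,\ \ 2h_4-h_6-h_1$ & $h_3+h_4-h_5-h_1$\\
$\cA_2$ & $2h_5-h_9-h_2,\ \ h_5+h_7-h_8-h_2$ & \\
$\cA_3,\cA_4$ & $2h_5-h_{10}-h_3,\ \ h_5+h_6-h_{10}-h_4$ & \\
$\cA_5,\cA_6,\cA_7$ & $h_8-h_5,\ \ h_{10}-h_6,\ \ 2h_8-h_9-h_7$ & \\
$\cA_8,\cA_9$ & $h_9-h_8,\ \ h_{10}-h_9$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Averaging]
For $(n,k,d)=(4,2,3)$, let $\cA$ consist of the six messages sent by nodes $3$ and $4$. Its covers are obtained by adding one of $13$, $23$, $14$, $24$, $W_3$, $W_4$. Take $\cP=\cA\cup\{13\}$ and $\cQ=\cA\cup\{W_3\}$. Then
\[
\cP\vee\cQ=\cA\cup\{13,W_3\},\qquad
\cP\vee(\cA\cup\{23\})=\cA\cup\{13,23,W_3\},\qquad
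\cQ\vee(\cA\cup\{W_4\})=\cN,
\]
so $\delta(\cA;\cP,\cQ)$ is averaged. It is not dominated, because every cover pair with the same two orbits has a join of size $|\cA|+2$.
\end{example}

\subsection{Irredundancy}

\begin{define}[Antichain condition]
A closed set $\cA$ satisfies the \emph{antichain condition} if there are no $\cP,\cQ\in\cE(\cA)$ with $\cP\prec\cQ$.
\end{define}

The condition always holds for trivial $G$. It holds for every $G$ if the lattice of closed sets is graded, since $G$ preserves rank and the covers of $\cA$ have equal rank. This includes the case $\Phi=\emptyset$.

For a closed set $\cK$, let $v^\cK_\cC=0$ if $\cC\subseteq\cK$ and $v^\cK_\cC=1$ otherwise. This is the entropy vector obtained by making the variables in $\cK$ constant and all others equal to one uniform bit. It satisfies $\Phi$ because $\cK$ is closed. These are the test vectors of~\cite{JGXY2026}, and they correspond to the atoms used in~\cite{TCG2017}. They need not be invariant, and their orbit sums no longer distinguish equivalent covers. The orbit sums do, however, control the signs of the lowest terms of any valid inequality.

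\begin{lemma}[Lowest terms]\label{lem:sign}
Let $w=\sum_{[\cC]}w_{[\cC]}h_\cC$ be nonnegative on $\cone$, with coefficients summing to zero. If $\cK$ is closed and $w_{[\cC]}=0$ for all $\cC\prec\cK$, then $w_{[\cK]}\le0$.
\end{lemma}
\begin{proof}
The vector $u=\sum_{\cK'\in[\cK]}v^{\cK'}$ is invariant and hence belongs to $\cone$. Its coordinate at $\cC$ is $|[\cK]|-m(\cC)$, where $m(\cC)$ counts the members of $[\cK]$ containing $\cC$. We have $m(\cK)=1$, and $m(\cC)=0$ unless $\cC\preceq\cK$. Therefore
\[
0\le w(u)=-\sum_{[\cC]}w_{[\cC]}\,m(\cC)=-w_{[\cK]}.\qedhere
\]
\end{proof}

\begin{theorem}[Facet criterion]\label{thm:criterion}
Let $\cA\ne\cN$ be a closed set satisfying the antichain condition. A row at $\cA$ defines a facet of $\cone$ if and only if it is essential.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:redundant}. For the other, let $r$ be a row at $\cA$ that does not define a facet. By Theorem~\ref{thm:polyhedral},
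\begin{equation}\label{eq:farkas}
r=\sum_{s\in\mathscr S}\lambda_s s,\qquad\lambda_s>0,
\end{equation}
for a nonempty set $\mathscr S$ of rows other than $r$. We show that $r$ is dominated or averaged. The first step follows~\cite{JGXY2026}.

\emph{Step 1: the initial orbits.}
Let $[\cB]$ be minimal among the initial orbits of the rows in $\mathscr S$. On the right of~\eqref{eq:farkas}, no orbit below $[\cB]$ occurs, and $[\cB]$ occurs only with negative coefficients. Thus $[\cB]$ is a minimal orbit in the support of $r$, which forces $[\cB]=[\cA]$. Let $\mathscr S_0$ be the set of rows at $\cA$ in $\mathscr S$. Comparing coefficients at $[\cA]$ gives
\begin{equation}\label{eq:weight}
\sum_{s\in\mathscr S_0}\lambda_s=1.
\end{equation}
In particular, $r$ is not the only row at $\cA$, so all rows at $\cA$ are pair rows. Write $r=\delta(\cA;\cP,\cQ)$ and $s=\delta(\cA;\cP_s,\cQ_s)$ for $s\in\mathscr S_0$, and let $\cJ$ and $\cJ_s$ be the corresponding joins.

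By~\eqref{eq:farkas}, the form $w=r-\sum_{s\in\mathscr S_0}\lambda_s s$ is nonnegative on $\cone$. By~\eqref{eq:weight}, it equals $w'+w''$, where
\[
w'=h_\cP+h_\cQ-\sum_{s\in\mathscr S_0}\lambda_s(h_{\cP_s}+h_{\cQ_s}),\qquad
w''=\sum_{s\in\mathscr S_0}\lambda_s h_{\cJ_s}-h_\cJ .
\]

\emph{Step 2: the covers.}
Let $\cK\in\cE(\cA)$. By the antichain condition, no cover $\cC$ of $\cA$ satisfies $\cC\prec\cK$. The join of a cover pair properly contains a cover, so no such join $\cC$ satisfies $\cC\preceq\cK$. Hence $w$ has no term below $[\cK]$, and its coefficient at $[\cK]$ is that of $w'$. Lemma~\ref{lem:sign} shows that this coefficient is nonpositive. Thus all coefficients of $w'$ are nonpositive. They sum to zero by~\eqref{eq:weight}, so $w'=0$ and $w=w''$.

\emph{Step 3: the joins.}
We claim that $\cJ\preceq\cJ_s$ for all $s\in\mathscr S_0$. Otherwise, among the joins violating the claim, choose $\cJ_s$ with minimal orbit. Any $\cJ_{s'}\prec\cJ_s$ would also violate the claim, and $\cJ\not\preceq\cJ_s$ by assumption. So $w''$ has no term below $[\cJ_s]$ and has a positive coefficient at $[\cJ_s]$. This contradicts Lemma~\ref{lem:sign}.

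\emph{Step 4: the two patterns.}
Since $w'=0$, each $\cP_s$ and each $\cQ_s$ is equivalent to $\cP$ or to $\cQ$. Suppose that $\{[\cP_s],[\cQ_s]\}=\{[\cP],[\cQ]\}$ as multisets for some $s\in\mathscr S_0$; this is automatic when $\cP\sim\cQ$. Then $s\ne r$ gives $\cJ_s\not\sim\cJ$. By Step~3 we have $\cJ\prec\cJ_s$, so $r$ is dominated.

In the remaining case $\cP\not\sim\cQ$, and each $s\in\mathscr S_0$ has both covers equivalent to $\cP$ or both equivalent to $\cQ$. Both kinds occur because $w'=0$. Together with Step~3, this shows that $r$ is averaged.
\end{proof}

\begin{corollary}[Minimality of System~\ref{sys:final}]\label{cor:minimal}
If every closed set satisfies the antichain condition, then the inequalities of System~\ref{sys:final} are in bijection with the facets of $\cone$. Up to positive scaling, it is the unique irredundant system for $\cone$ in the orbit coordinates.
\end{corollary}
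\begin{proof}
Combine Theorems~\ref{thm:polyhedral} and~\ref{thm:criterion} with Lemma~\ref{lem:orbit}.
\end{proof}

\begin{example}[The hypothesis is needed]
Let $G=\mathbb Z_3$ shift the indices of nine variables $x_i,y_i,z_i$. The family consisting of $\emptyset$, $\cN$, and the sets
\[
\{x_i\},\qquad\{x_i,y_i\},\qquad\{x_i,z_i\},\qquad\{x_i,x_{i+1},y_{i+1}\}\qquad(i\in\mathbb Z_3)
\]
is closed under intersection. Let $\Phi$ say that each nonempty set determines the smallest member of the family containing it. The covers of $\cA=\{x_0\}$ are $\cP=\{x_0,x_1,y_1\}$, $\cP'=\{x_0,y_0\}$, and $\cQ=\{x_0,z_0\}$, and any two have join $\cN$. They lie in different orbits, so every row at $\cA$ is essential. However, $\cP'\prec\cP$ and
\[
\delta(\cA;\cP,\cQ)=\delta(\cA;\cP',\cQ)+(h_\cP-h_{\cP'}),
\]
so $\delta(\cA;\cP,\cQ)$ does not define a facet.
\end{example}

Irredundancy among Shannon-type inequalities leaves open whether a row follows from stronger, non-Shannon inequalities. For trivial $G$ we can exclude this. A \emph{two-bit assignment} makes each variable an $\mathbb F_2$-linear function of two independent uniform bits, in such a way that $\Phi$ holds. In the model of Section~\ref{sec:model}, it is a binary linear exact-repair code whose file has at most two bits.

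\begin{theorem}[Facets spanned by codes]\label{thm:twobits}
Let $G$ be trivial and let $r$ be a row. The hyperplane $r=0$ is spanned by entropy vectors of two-bit assignments. Hence, if $r=w_1+\cdots+w_\ell$ and each linear form $w_i$ is nonnegative on all two-bit assignments, then each $w_i$ is a nonnegative multiple of $r$.
\end{theorem}
\begin{proof}
The functions $\cC\mapsto1-v^\cK_\cC$ on closed sets are linearly independent, because their matrix is unitriangular with respect to inclusion. The function with $\cK=\cN$ is the constant $1$. It follows that the vectors $v^\cK$ with $\cK\ne\cN$ form a basis of the coordinate space.

If $r=h_\cP-h_\cA$ is a single row, then $r(v^\cK)\ne0$ exactly when $\cK$ contains $\cA$ but not its unique cover. This means $\cK=\cA$, so the other basis vectors span the hyperplane.

Now let $r=\delta(\cA;\cP,\cQ)$ be a pair row. Then $r(v^\cK)=1$ if $\cK$ contains $\cA$ but neither $\cP$ nor $\cQ$, and $r(v^\cK)=0$ otherwise. Take $\cK\ne\cA$ with $r(v^\cK)=1$. Since $\cP$ and $\cQ$ are covers, any two of $\cP,\cQ,\cK$ intersect in $\cA$. Let $\xi,\eta$ be independent uniform bits. Assign
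\[
0\text{ to }\cA,\qquad\xi\text{ to }\cP\setminus\cA,\qquad\eta\text{ to }\cQ\setminus\cA,\qquad\xi+\eta\text{ to }\cK\setminus\cA,
\]
and assign $(\xi,\eta)$ to every other variable. The variables determined by any given set form one of the closed sets $\cA,\cP,\cQ,\cK,\cN$, so $\Phi$ holds. A set has entropy $0$ if it lies in $\cA$, entropy $1$ if it lies in exactly one of $\cP,\cQ,\cK$, and entropy $2$ otherwise. The entropy vector is therefore
\[
u^\cK=v^\cK+v^\cP+v^\cQ-v^\cA,
\]
and $r(u^\cK)=1+0+0-1=0$. Replacing each such $v^\cK$ by $u^\cK$ gives a new basis, in which all vectors except $v^\cA$ lie on the hyperplane.

For the last assertion, each $w_i$ must vanish on these spanning vectors, so it is a multiple of $r$. The multiplier is $w_i(v^\cA)\ge0$.
\end{proof}

\section{Inseparable Edges under Node Permutations}
\label{sec:edges}
We return to the dependencies (R), (C), and (K). Their lattice of closed sets is not graded in general. In Example~\ref{ex:322}, the chains
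\[
\emptyset\subset\cA_1\subset\cA_4\subset\cA_6\subset\cN,\qquad
\emptyset\subset\cA_1\subset\cA_2\subset\cA_5\subset\cA_8\subset\cA_9\subset\cN
\]
are both maximal. The antichain condition therefore needs a separate proof. We obtain it by tracking the covers that add more than one variable.

\begin{define}[Blocks]
A set is \emph{repair-closed} if it is closed under the dependencies (R) and (C), which we call \emph{rules}. A \emph{block} of a repair-closed set $\cA$ is a set $\cY\subseteq\cN\setminus\cA$ with $|\cY|\ge2$ such that $\cA\cup\cY$ is a minimal repair-closed set properly containing $\cA$.
\end{define}

By minimality, the rules generate $\cA\cup\cY$ from $\cA\cup\{x\}$ for every $x\in\cY$. A repair-closed superset of $\cA$ therefore either contains $\cY$ or is disjoint from it. For $d=n-1$, the blocks correspond to the isolated cycles of~\cite{JGXY2026}. For general $d$, we need only the following properties.

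\begin{lemma}[Endpoints of a message]\label{lem:endpoints}
A block containing $S_{ij}^D$ also contains $W_i$ and $W_j$.
\end{lemma}
\begin{proof}
Let $\cY$ be a block of $\cA$ containing $e=S_{ij}^D$, and choose $x\in\cY\setminus\{e\}$. The rules generate $e$ from $\cA\cup\{x\}$, and the only rule with conclusion $e$ has premise $W_i$. Hence $W_i\in\cA\cup\cY$. Since $e\notin\cA$, we have $W_i\notin\cA$.

Next, $\cA\cup\{e\}$ is not repair-closed, because $|\cY|\ge2$. A violated rule has $e$ in its premise, so its conclusion is $W_j$. Thus $W_j\in\cY$.
\end{proof}

\begin{lemma}[Persistence of blocks]\label{lem:blocks}
Let $\cY$ be a block of $\cA$.
\begin{enumerate}[(1)]
\item If $\cB\supseteq\cA$ is repair-closed and disjoint from $\cY$, then $\cY$ is a block of $\cB$.
\item Every block of $\cA\cup\cY$ is a block of $\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A rule whose premise meets $\cY$ has its conclusion in $\cA\cup\cY$. For (R) this holds because $\cA\cup\cY$ is repair-closed, and for (C) it follows from Lemma~\ref{lem:endpoints}. A rule whose premise lies in $\cB$ has its conclusion in $\cB$. Hence $\cB\cup\cY$ is repair-closed. It is minimal above $\cB$, since $\cA$ and any one element of $\cY$ generate all of $\cY$.

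(2) Let $\cY'$ be a block of $\cA\cup\cY$, so that $\cY\cap\cY'=\emptyset$. We first observe that no rule has its conclusion in one of $\cY,\cY'$ and an element of its premise in the other. Indeed, for the rule $W_i\to S_{ij}^D$, the block containing the message also contains $W_i$ by Lemma~\ref{lem:endpoints}. For a rule with conclusion $W_j$, a block meeting the premise also contains $W_j$ by the same lemma.

We claim that for every $\cZ\subseteq\cY'$,
\begin{equation}\label{eq:transfer}
\cA\cup\cZ\text{ is repair-closed}\quad\Longleftrightarrow\quad\cA\cup\cY\cup\cZ\text{ is repair-closed}.
\end{equation}
Assume the right side, and take a rule with premise in $\cA\cup\cZ$. Its conclusion lies in $\cA\cup\cY\cup\cZ$. If it lay in $\cY$, the premise would miss $\cZ$ and so lie in $\cA$. The conclusion would then lie in $\cA$, a contradiction.

Assume the left side, and take a rule with premise in $\cA\cup\cY\cup\cZ$. Its conclusion lies in the repair-closed set $\cA\cup\cY\cup\cY'$. If it lies in $\cY'$, the premise misses $\cY$, so the conclusion belongs to $\cA\cup\cZ$. This proves~\eqref{eq:transfer}.

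The right side of~\eqref{eq:transfer} holds exactly for $\cZ=\emptyset$ and $\cZ=\cY'$. The same is then true of the left side, so $\cY'$ is a block of $\cA$.
\end{proof}

\begin{theorem}[Covers form an antichain]\label{thm:antichain}
For all $1\le k\le d\le n-1$ and every $G\le\Sym_n$, every closed set satisfies the antichain condition.
\end{theorem}
\begin{proof}
Suppose that $\cP,\cQ\in\cE(\cA)$ and $\sigma\cP\subsetneq\cQ$ with $\sigma\in G$. Put $\cY=\cQ\setminus\cA$ and $m=|\cY|$. Then $m>|\cP\setminus\cA|\ge1$. Since $\cA$ has two distinct covers, $\cQ\ne\cN$, and so $\cQ$ contains fewer than $k$ stored variables. Every repair-closed subset of $\cQ$ is therefore closed, and $\cY$ is a block of $\cA$.

Let $b(\cC)$ be the number of blocks of size $m$ of a repair-closed set $\cC$. By Lemma~\ref{lem:blocks}(2), each block of $\cQ$ is a block of $\cA$, and it differs from $\cY$. Hence
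\[
b(\cQ)\le b(\cA)-1.
\]
Now let $\cB=\sigma^{-1}\cQ$. We have $\cA\subsetneq\cP\subsetneq\cB$ and $|\cB\setminus\cA|=m$. A block of $\cA$ of size $m$ contained in $\cB$ would equal $\cB\setminus\cA$, which is impossible because $\cP$ lies strictly between $\cA$ and $\cB$. Thus $\cB$ is disjoint from all such blocks, and Lemma~\ref{lem:blocks}(1) gives
\[
b(\cB)\ge b(\cA).
\]
But $\sigma$ preserves the rules, so $b(\cB)=b(\cQ)$. This is a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}[Minimal system for exact repair]\label{thm:main}
Let $1\le k\le d\le n-1$ and $G\le\Sym_n$. The Shannon-type system with repair, reconstruction, and $G$-symmetry constraints is equivalent to System~\ref{sys:final}. Its cone $\cone$ has dimension equal to the number of orbits of nonempty closed sets. Its facets are given, without repetition, by the single rows and by the pair rows that are neither dominated nor averaged. Every finite system of linear inequalities defining $\cone$ in the orbit coordinates contains a positive multiple of each of these rows.
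\end{theorem}
\begin{proof}
Equivalence follows from Theorem~\ref{thm:redundant}, and the dimension from Lemma~\ref{lem:orbit}. Theorem~\ref{thm:antichain} supplies the hypothesis of Corollary~\ref{cor:minimal}, which identifies the facets. The last statement follows from Theorem~\ref{thm:polyhedral}.
\end{proof}

The system can be generated one orbit at a time. Start from $\emptyset$, and for each representative $\cA$ proceed as follows.
\begin{enumerate}
\item Compute $\overline{\cA\cup\{x\}}$ for all $x\notin\cA$. The minimal results are the covers; queue any new orbits among them.
\item If there is one cover, output the single row. Otherwise record the orbit of the join of each cover pair.
\item For each multiset $\{[\cP],[\cQ]\}$, keep the maximal recorded join orbits. Output the resulting rows that are not averaged.
\end{enumerate}

Two variants are also covered. First, the proofs in this section use only that each message is the conclusion of one rule, whose premise is its sender's stored variable, and that it otherwise occurs only in premises of rules repairing its recipient. Theorem~\ref{thm:main} therefore also holds when $S_{ij}$ does not depend on the helper set and any $d$ messages addressed to $j$ determine $W_j$. Second, for $G=\Sym_n$ one may introduce variables $\alpha,\beta$ with $H(W_i)\le\alpha$ and $H(S_{ij}^D)\le\beta$. In terms of the two slacks the cone becomes $\cone\times\mathbb R_{\ge0}^2$, so exactly two facets are added.

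\section{Counting the Facets}
\label{sec:count}
Let $N_G$ denote the number of facets of $\cone$. We first take $d=n-1$ and trivial $G$, so that every row is a facet.

For a closed set $\cA\ne\cN$, let $F=\{i:W_i\in\cA\}$, and draw an arc $i\to j$ whenever the message from $i$ to $j$ is missing from $\cA$. This identifies the closed sets other than $\cN$ with the pairs consisting of a set $F$ with $|F|\le k-1$ and a loopless digraph on $[n]$ in which no arc leaves a vertex of $F$ and every vertex outside $F$ has an incoming arc. By~\cite[Sections~IV and~V]{JGXY2026}, the minimal repair-closed sets properly containing $\cA$ correspond bijectively to the following objects:
\begin{enumerate}[(a)]
\item arcs whose head lies in $F$ or has indegree at least two, each adding no stored variable;
\item \emph{sinks}, meaning vertices outside $F$ with outdegree zero, each adding one stored variable;
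\item \emph{isolated cycles}, meaning directed cycles whose vertices have indegree and outdegree one, each adding as many stored variables as its length.
\end{enumerate}

Let $\psi_m(z)=(1+z)^m-1-m(z-1)$. Let $\gamma_{b,L}(y)=\sum_\pi y^{c(\pi)}$, where $\pi$ ranges over the permutations of $[b]$ with all cycle lengths between $2$ and $L$, and $c(\pi)$ is the number of cycles. Thus $\gamma_{0,L}=1$ and, for $b\ge1$,
\[
\gamma_{b,L}(y)=y\sum_{\ell=2}^{\min(b,L)}\frac{(b-1)!}{(b-\ell)!}\,\gamma_{b-\ell,L}(y).
\]
Define
\begin{equation}\label{eq:Pi}
\Pi(z)=\sum\frac{n!}{f!\,a!\,b!\,m!}\,(z-1)^a\,\gamma_{b,k-1-f}(z-1)\,(1+z)^{fm}\,\psi_m(z)^a\,\psi_{m-1}(z)^m .
\end{equation}
The sum is over nonnegative integers with $f+a+b+m=n$ and $f\le k-1$, subject to $a=0$ when $f=k-1$. Every zeroth power equals $1$.

\begin{theorem}[Exact count]\label{thm:exact}
For $d=n-1$, $1\le k\le n-1$, and trivial $G$,
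\[
\dim\cone=\Pi(1),\qquad N_G=\tfrac12\Pi''(1)+\Pi(0)+\Pi'(0).
\]
\end{theorem}
\begin{proof}
Let $\nu(\cA)$ count the covers of $\cA$ other than $\cN$. If $\nu(\cA)\le1$, then $\cA$ has exactly one cover and contributes one row. Otherwise it contributes $\binom{\nu(\cA)}2$ rows. There are as many closed sets other than $\cN$ as nonempty closed sets. It therefore suffices to prove that $\Pi(z)=\sum_{\cA\ne\cN}z^{\nu(\cA)}$.

Let $f=|F|$. By (K), $\nu(\cA)$ counts all arcs in (a), the sinks if $f\le k-2$, and the isolated cycles of length at most $k-1-f$. For each counted sink or cycle, write its factor $z$ as $1+(z-1)$. Expanding the product amounts to marking a subset of these objects, each with weight $z-1$.

Suppose that $a$ sinks are marked, that the marked cycles occupy $b$ vertices, and that $m$ other vertices lie outside $F$. The choices of $F$ and of the marked objects give the first three factors in~\eqref{eq:Pi}. The arcs entering the vertices of marked cycles are now fixed. Every other arc starts at one of the $m$ remaining vertices, and the arcs entering different vertices can be chosen independently.

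A vertex of $F$ may receive any subset of $m$ possible arcs, each of weight $z$, which gives $(1+z)^m$. A marked sink must receive a nonempty subset. A subset of size one has weight $1$, and a subset of size $s\ge2$ has weight $z^s$, which gives $\psi_m(z)$. Each of the $m$ remaining vertices has $m-1$ possible incoming arcs and similarly gives $\psi_{m-1}(z)$. The product of these factors is the summand in~\eqref{eq:Pi}.
\end{proof}

The sum has $O(n^3)$ terms and can be evaluated in time polynomial in $n$. For $(n,k)=(3,2)$ it is
\[
\Pi(z)=z^6+6z^4+3z^3+12z^2+12z+5.
\]
Table~\ref{tab:counts} gives further values. The entries with $k=n-1$ and $n\le5$ agree with the exhaustive enumeration in~\cite{JGXY2026}.

\begin{table}[ht]
\centering\small
\caption{Values from Theorem~\ref{thm:exact}, with $G$ trivial}
\label{tab:counts}
\begin{tabular}{crr}
\toprule
$(n,k,d)$ & Dimension & Facets\\
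\midrule
$(3,2,2)$ & 39 & 89\\
$(4,2,3)$ & 3,265 & 40,025\\
$(4,3,3)$ & 3,361 & 40,391\\
$(5,2,4)$ & 951,455 & 38,640,439\\
$(5,3,4)$ & 968,735 & 38,994,849\\
$(5,4,4)$ & 969,375 & 39,000,979\\
$(6,5,5)$ & 1,042,803,841 & 103,889,567,489\\
\bottomrule
\end{tabular}
\end{table}

We now allow any $d\ge2$ and any $G$. Put
\[
T=\binom{n-1}{d},\qquad t=dT,\qquad q=2^d-1,\qquad p=\frac{2^{d-1}-1}{q},
\]
and
\[
\mu=\frac{nt(nt-d)}2\,p^2+\frac{nt(d-1)}2\cdot\frac{2^{d-2}}q .
\]
Each node is the recipient of $T$ repair groups, and it sends and receives $t=(n-1)\binom{n-2}{d-1}\ge n-1$ messages.

\begin{theorem}[Asymptotic count]\label{thm:asymptotic}
There is an absolute constant $c>0$ such that, uniformly for $2\le d\le n-1$, $1\le k\le d$, and $G\le\Sym_n$,
\[
\dim\cone=\frac{q^{nT}}{|G|}\bigl(1+O(e^{-ct})\bigr),\qquad
N_G=\frac{\mu\,q^{nT}}{|G|}\bigl(1+O(e^{-ct})\bigr).
\]
In particular, for $d=n-1$ and $G=\Sym_n$, we have $N_G=(1+o(1))\,n^42^{n^2-n}/(8\,n!)$ as $n\to\infty$.
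\end{theorem}
\begin{proof}
We adapt the classical argument that most graphs are asymmetric~\cite{ER1963}. In view of Example~\ref{ex:322}, we must control equivalent covers as well as stabilizers.

Let $\lambda=q^T$ and $Z=\lambda^n$. Since $q\ge\frac34\,2^d\ge3^{d/2}$, we have $\lambda\ge3^{t/2}$. Call a quantity \emph{negligible} if it is $O(Ze^{-ct})$ for some absolute $c>0$. As $n\le t+1$ and $|\cN|\le(t+1)^2$, multiplication by a fixed power of $|\cN|$ preserves this property. All closed sets counted below differ from $\cN$.

\emph{Step 1: stored variables.}
Fix the set $F$ of nodes whose stored variables are present, with $f=|F|\le k-1$. A closed set is specified by choosing, in each repair group, a subset that contains all messages of that group sent by $F$. The subset must be proper if the recipient is outside $F$. A group with helper set $D$ thus allows at most $q\,2^{-|D\cap F|}$ choices if its recipient is outside $F$, and $2^{d-|D\cap F|}$ choices otherwise. The numbers $|D\cap F|$ sum to $ft$ over all groups. Hence the number of closed sets with this $F$ is at most
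\begin{equation}\label{eq:givenF}
Z\,(2^d/q)^{fT}\,2^{-ft}=Z\lambda^{-f}.
\end{equation}
There are exactly $Z$ closed sets with $F=\emptyset$. The others number at most $Z((1+\lambda^{-1})^n-1)$, which is negligible.

\emph{Step 2: stabilizers.}
Let the $j$th \emph{column} of $\cA$ be its set of messages with recipient $j$. Given $F$, a column has at most $\lambda$ possible values if $j\notin F$, and at most $2^t$ if $j\in F$. A permutation $\sigma$ moving $s\ge2$ nodes has at most $n-s/2$ cycles, fixed points included. A closed set fixed by $\sigma$ is determined by $F$ and one column from each cycle. For a given $F$, there are therefore at most $Z\lambda^{-s/2}(2^t/\lambda)^f$ such sets.

Their number is also at most the geometric mean of this bound and~\eqref{eq:givenF}, which does not exceed $Z\lambda^{-s/4}(2/3)^{tf/2}$. At most $n^s$ permutations move exactly $s$ nodes. So the number of pairs $(\sigma,\cA)$ with $1\ne\sigma\in\Sym_n$ and $\sigma\cA=\cA$ is at most
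\[
Z\bigl(1+(2/3)^{t/2}\bigr)^n\sum_{s=2}^n(n\lambda^{-1/4})^s,
\]
which is negligible.

\emph{Step 3: covers.}
Choose $\cA$ uniformly among the $Z$ closed sets with $F=\emptyset$. Its intersections with the repair groups are independent uniform proper subsets. Call a message $e$ \emph{free} if both $e$ and some other member of its group are missing from $\cA$. Equivalently, $e\notin\cA$ and $\cA\cup\{e\}$ is closed. Each message is free with probability $p\ge1/3$. The $t$ messages sent by one node lie in different groups. Hence at most $n(2/3)^tZ$ of these sets have a node that sends no free message.

Suppose that every node sends a free message. Then every closed set properly containing $\cA$ contains a free message. This follows from (R) if it contains a stored variable; otherwise all its new elements are free. Thus the covers of $\cA$ are exactly the sets $\cA\cup\{e\}$ with $e$ free.

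If two of these covers are equivalent under $\Sym_n$, then $\cA=\sigma(\cA\cup\{e\})\setminus\{e'\}$ for some $\sigma\ne1$ and messages $e,e'$. Once $\sigma,e,e'$ are fixed, column $j$ determines column $\sigma(j)$. The number of such sets is therefore at most $|\cN|^2Z\sum_{s=2}^n(n\lambda^{-1/2})^s$, which is negligible.

\emph{Step 4: orbits and facets.}
Call $\cA$ \emph{typical} if $F=\emptyset$, every node sends a free message, its stabilizer in $\Sym_n$ is trivial, and its covers are pairwise inequivalent under $\Sym_n$. This property is invariant under $\Sym_n$. By Steps~1--3, the number of atypical sets is negligible. The number of their $G$-orbits is
\[
\frac1{|G|}\sum_{\cA\text{ atypical}}|\{\sigma\in G:\sigma\cA=\cA\}|,
\]
and this sum is negligible by Step~2. Every typical orbit has $|G|$ members. The formula for the dimension follows.

Let $x(\cA)$ be the number of free messages. At a typical set, the $\binom{x(\cA)}2$ rows are distinct and essential, since both redundancy patterns require two distinct equivalent covers. By Theorem~\ref{thm:main}, all of them are facets. An atypical orbit contributes at most $|\cN|^2$ rows. Hence $|G|N_G$ differs from $Z\,\mathbb E\binom{x(\cA)}2$ by a negligible amount, where $\cA$ is random as in Step~3.

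Two messages in different groups are both free with probability $p^2$. Two messages in the same group are both free exactly when both are missing, which has probability $2^{d-2}/q$. Summing over pairs gives $\mathbb E\binom{x(\cA)}2=\mu$. Since $\mu\ge1$, the formula for $N_G$ follows.

For $d=n-1$, we have $T=1$, $q^n=(1+o(1))2^{n^2-n}$, and $\mu=(1+o(1))n^4/8$.
\end{proof}

The proof gives the same estimate for the number of rows of System~\ref{sys:orbit}. For $d\ge2$, the dominated and averaged rows thus form an exponentially small fraction of that system. Once closure, covers, and symmetry have been used, no further deletion of inequalities can shrink the LP by a constant factor for large $n$ while preserving its feasible cone.

\section{Conclusion}
We have determined the minimal Shannon-type system for exact-repair regenerating codes with reconstruction constraints, for all $(n,k,d)$ and every group of node permutations. After duplicates are merged, the only redundancies caused by symmetry are domination and averaging among rows with a common initial orbit. The proof combines a sign condition on the lowest terms of a valid inequality with the fact that no cover of a closed set can be permuted into a proper subset of another. We also counted the facets, asymptotically for $d\ge2$ and exactly for $d=n-1$ without symmetry.

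Minimality here refers to descriptions of the whole cone in its entropy coordinates. Formulations with auxiliary variables, or subsystems chosen for a single objective, may be smaller. For the trivial group, every facet is spanned by binary linear codes. We do not know whether each facet of the symmetric cone is likewise spanned by symmetric codes.

\end{document}
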